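# Adaptive Coordinate Sampling under Noise: Worst and Best Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic coordinate gradient descent may choose its coordinates adaptively. When each coordinate keeps probability at least $\beta$, the known bound on the optimality gap has order $\gamma_t\sigma^2L/(\mu\beta)$. On a quadratic in dimension $p$ with isotropic noise, every policy that ignores the iterates gives $p\gamma_t\sigma^2/4$, which suggests that this bound is loose. We show that it is attained on quadratics with Gaussian noise, already in dimension five. Neither a non-increasing learning rate schedule nor averaging avoids the loss. The policy responsible turns centered noise into a bias and then amplifies the error by one condition number per additional coordinate. A new upper bound shows that the dimension it uses is optimal up to two coordinates. At the other extreme, on standardized quadratics the Gauss–Southwell rule has asymptotic error $\gamma_t\sigma^2/4$ in every dimension, and no policy does better.

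**Keywords:** stochastic gradient algorithms, coordinate descent, adaptive sampling, lower bounds, Gauss–Southwell rule.

## 1. Introduction

A coordinate method can use its past to decide where to move next. With exact gradients and small steps, no such decision increases the objective. With noisy gradients, the decision is correlated with the fluctuations of the iterate, and it can preserve some fluctuations while letting others relax. This paper measures how large that effect can be.

The setting is the stochastic coordinate gradient descent (SCGD) of Leluc and Portier (2022). To minimize $f:\mathbb R^p\to\mathbb R$, it iterates
$$\theta_{t+1}=\theta_t-\gamma_{t+1}\,g_t^{(\zeta_{t+1})}e_{\zeta_{t+1}},\tag{1}$$
where $g_t$ estimates $\nabla f(\theta_t)$ and the coordinate $\zeta_{t+1}$ is drawn with weights that may depend on the past.

Let $f$ be $L$-smooth and satisfy the Polyak–Łojasiewicz (PL) inequality with constant $\mu$. Let the estimates be unbiased with noise level $\sigma^2$, and let all weights be at least $\beta$. Their Theorem 4 bounds the expected gap $\delta_t$ by a quantity whose leading term has order
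$$\frac{L\sigma^2}{\mu\beta}\,\gamma_t,\qquad\text{which becomes}\qquad\frac{L\sigma^2}{\mu^2\beta^2\,t}\quad\text{for the best learning rates.}$$
The classical asymptotics of stochastic approximation contain no factor $L/(\mu\beta)$ in front of $\gamma_t\sigma^2$. One might therefore expect a finer analysis to remove it, at least for least squares.

**Contributions.** Write $\kappa=L/\mu$.

*(i) (Worst policy)* We construct a quadratic and a policy, called RATCHET, that attain both orders above, at all late times and for every non-increasing, non-summable schedule that eventually falls below $1/L$. Dimension $m+4$ suffices when $\kappa^m\ge1/\beta$. None of the exponents of $L,\mu,\beta,\sigma$ can be improved.

*(ii) (Role of the dimension)* On a quadratic, the factor $\kappa/\beta$ can be replaced by $\log(\kappa/\beta)$ times the inverse determinant of the normalized Hessian, up to a constant depending on $p$. RATCHET attains this bound up to the logarithm. It follows that at least $m+2$ dimensions are needed in (i).

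*(iii) (Best policy)* For a Hessian with unit diagonal and isotropic noise, the Gauss–Southwell rule gives $\delta_t\sim\gamma_t\sigma^2/4$. This is $p$ times less than uniform sampling, and it is optimal among all policies. Leluc and Portier (2022, Theorem 2) prove convergence of this rule but give no rate for it.

**Related work.** The upper bound of Leluc and Portier (2022) builds on Moulines and Bach (2011). For conditioned SGD, Leluc and Portier (2020) show that convergent conditioning matrices behave asymptotically like their limit. The weights studied here do not converge.

Oracle lower bounds are known for convex problems (Agarwal et al., 2012), for coordinate access (Acharya et al., 2021) and under PL-type conditions (Masiha et al., 2026). They concern the best algorithm and do not involve $\beta$. Lower bounds for particular selection rules (Stich et al., 2017; Sun and Ye, 2021) concern exact gradients. We know of no earlier lower bound showing that adaptive selection produces the factor $\kappa/\beta$.

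Several ideas come from elsewhere.

- Rectifying centered fluctuations is the principle of Brownian ratchets (Reimann, 2002), and our cascade is modeled on electrical voltage multipliers. Łatuszyński et al. (2013) show that adaptive selection can destroy the ergodicity of a Gibbs sampler.
- Boundedness of arbitrary products of affine projections is known (Meshulam, 1996), and Güntürk and Thao (2019) give related quantitative bounds. Lemma 4 is a determinant version, in the spirit of Meany (1969).
- On standardized quadratics, the Gauss–Southwell rule maximizes the one-step improvement (Nutini et al., 2015). Peres et al. (2013) obtain recurrent walks in any dimension by favoring the largest coordinate.

**Outline.** Section 2 sets up the model and Section 3 states the results. Section 4 describes RATCHET. All proofs are in the appendices.

## 2. Mathematical Background

### 2.1 Notation and problem set-up

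**Notation.** The vectors $e_k$ form the canonical basis, $\|\cdot\|$ is the Euclidean or operator norm, and $x^{(k)}$ is the $k$-th coordinate of $x$. The point $\theta_0$ is deterministic, $\mathcal F_t$ is generated by the draws of the first $t$ steps, and $\delta_t=\mathbb E[f(\theta_t)-f^\star]$. The learning rates are *polynomial* if $\gamma_t=\gamma t^{-\alpha}$ with $\gamma>0$ and $0<\alpha<1$.

**Assumption 1 (Quadratic objective).** We have $p\ge2$ and $f(\theta)=\frac12\theta^\top H\theta$, with $0\prec\mu I\preceq H\preceq LI$.

**Assumption 2 (Gaussian noise).** We have $g_t=\nabla f(\theta_t)+\xi_{t+1}$, where $\xi_{t+1}\sim\mathcal N(0,\operatorname{Diag}(\sigma_1^2,\dots,\sigma_p^2))$ is independent of $(\mathcal F_t,\zeta_{t+1})$ and $\max_k\sigma_k=\sigma>0$.

Both assumptions hold throughout. The noise is *isotropic* if all $\sigma_k$ equal $\sigma$. The model satisfies the smoothness, PL and independence conditions of Leluc and Portier (2022), with zero bias. Their growth condition holds with constants $(L,\sigma^2)$ in the coordinatewise form of their Remark 8, and in its original form when a single coordinate is noisy.

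### 2.2 Coordinate sampling policy

**Definition 1 (Floor).** A policy is a sequence of weights $d_t^{(k)}=\mathbb P(\zeta_{t+1}=k\mid\mathcal F_t)$. It has *floor* $\beta>0$ if $d_t^{(k)}\ge\beta$ for all $t,k$. It is *deterministic* if the weights depend only on $t$.

Expanding the quadratic gives
$$\mathbb E[f(\theta_{t+1})\mid\mathcal F_t,\zeta_{t+1}=k]=f(\theta_t)-\Big(\gamma_{t+1}-\tfrac12\gamma_{t+1}^2H_{kk}\Big)\partial_kf(\theta_t)^2+\tfrac12\gamma_{t+1}^2H_{kk}\sigma_k^2.\tag{2}$$
With floor $\beta$ and $\gamma_{t+1}\le1/L$, the inequality $\|\nabla f\|^2\ge2\mu f$ yields
$$\delta_{t+1}\le(1-\mu\beta\gamma_{t+1})\delta_t+\tfrac12L\sigma^2\gamma_{t+1}^2.\tag{3}$$
The known upper bounds follow. For polynomial rates and for $\gamma_t=2/(\mu\beta t)$, respectively,
$$\limsup_t\frac{\delta_t}{\gamma_t}\le\frac{L\sigma^2}{2\mu\beta},\qquad\qquad\limsup_t\,t\,\delta_t\le\frac{2L\sigma^2}{\mu^2\beta^2}.\tag{4}$$
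The next proposition serves as a baseline. It is classical for constant weights.

**Proposition 1 (Deterministic policies).** With isotropic noise and polynomial rates, every deterministic policy with a floor satisfies $\delta_t\sim p\gamma_t\sigma^2/4$.

## 3. Main Theoretical Results

Let $\tau_t=\sum_{s\le t}\gamma_s\mathbb 1_{\{\gamma_s\le1/L\}}$.

**Theorem 1 (Non-asymptotic lower bound).** For each integer $m\ge1$ there is $c_m>0$ with the following property. Suppose that
$$\kappa^{-m}\le\beta\le c_m\qquad\text{and}\qquad m+4\le p\le\frac1{2\beta}.$$
There is a matrix $H$ with $\mu I\preceq H\preceq LI$ such that, for any noise with $\sigma_1=\sigma$ and any non-increasing rates with $\tau_t\to\infty$, some policy with floor $\beta$, started at the minimizer, satisfies
$$\delta_t\ \ge\ f(\mathbb E\theta_t)\ \ge\ c_m\,\frac{L\sigma^2}{\mu\beta}\,\max\Big\{\gamma_t,\ \frac1{\mu\beta t}\Big\}\qquad\text{whenever }\ \mu\beta\tau_t\ge\frac1{c_m}.\tag{5}$$
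The weights depend only on $t$ and on the sign of $\partial_1f(\theta_t)$.

For $m=1$ the constant is universal and $p=5$ is allowed. Both bounds in (4) are therefore sharp up to a universal constant when $\beta$ is small and $\kappa\ge1/\beta$. Larger $m$ covers every regime in which $\kappa$ is at least a fixed power of $1/\beta$.

**Remark 1 (Averaging).** The proof bounds one coordinate of $\mathbb E\theta_t$ away from zero, with a constant sign. Hence (5) also holds for any deterministic convex combination of the iterates $\theta_s$ with $s\le t$ and $\mu\beta\tau_s\ge1/c_m$. With polynomial rates, averaging does not recover the order $1/t$.

**Remark 2 (Biased gradients).** Leluc and Portier also allow a bias of norm at most $ch_t$, with $h_t=\sqrt{\gamma_t}$. This adds a term of order $c^2\gamma_t/(\mu\beta)$ to their bound, and that term is sharp too. For strictly decreasing rates, an oracle $\nabla f-\varphi(h)e_1$ can have a prescribed bias at each step. It produces recursion (9) below with a deterministic policy. The proof of Theorem 1 then gives (5) with $c^2$ in place of $L\sigma^2$.

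The dimension in Theorem 1 grows with $m$, and the next result shows that it must. Define the Hadamard ratio
$$\mathcal H=\frac{H_{11}\cdots H_{pp}}{\det H}.$$
The first pivot of $H$ is $H_{11}$ and the others are at least $\mu$, so $1\le\mathcal H\le\kappa^{p-1}$.

**Theorem 2 (Upper bound in fixed dimension).** There is $C_p$, depending only on $p$, such that for polynomial rates every policy with floor $\beta$ satisfies
$$\limsup_t\ \frac{\delta_t}{\gamma_t}\le C_p\,\sigma^2\,\mathcal H\,\log(\kappa/\beta).$$

**Remark 3 (Sharpness).** The matrix of Theorem 1 has $\mathcal H$ of order $\kappa/\beta$, so it attains Theorem 2 up to the logarithm. Now take $\beta=\kappa^{-m}$ and let $\kappa\to\infty$. The factor $\kappa/\beta=\kappa^{m+1}$ is attained in dimension $m+4$ and is impossible in dimension $m+1$. For fixed $p\ge5$ and $\beta=\kappa^{-p}$, the worst factor lies between orders $\kappa^{p-3}$ and $\kappa^{p-1}\log\kappa$.

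Adaptivity can also reduce the error.

**Theorem 3 (Optimal policy).** Suppose that $H_{kk}=1$ for all $k$, the noise is isotropic and the rates are polynomial.

- (a) Every policy, with or without a floor, satisfies $\liminf_t\delta_t/\gamma_t\ge\sigma^2/4$.
- (b) The Gauss–Southwell rule $\zeta_{t+1}=\arg\max_k|\partial_kf(\theta_t)|$, with ties broken by the smallest index, satisfies $\delta_t/\gamma_t\to\sigma^2/4$.

**Remark 4 (Asymptotic behavior).** In case (b), the proof shows that the mean squared distance from $\theta_t$ to the union of the coordinate axes is $O(\gamma_t^{4/3})$. Thus $\theta_t/\sqrt{\gamma_t}$ concentrates on the axes, even when $H$ is not diagonal, and it has no non-degenerate Gaussian limit.

**Remark 5 (Scope).** Both extremal policies use the true gradient, as the SCGD framework permits. Theorem 1 limits any guarantee based on the floor alone. It does not say that MUSKETEER, the algorithm of Leluc and Portier, has this error.

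## 4. RATCHET Policy

The policy has one adaptive component, which creates a bias of order $\sqrt{\gamma_t}$ on the first coordinate. A deterministic timetable then amplifies this bias.

**Objective.** Let $n=m+3$. Dividing $f$ and the noise by a constant, and multiplying the rates by it, changes neither the iterates nor the validity of (5). We may therefore take $L=2n$.

For a constant $K\ge(10n^2)^m$, fixed in Appendix A, set
$$\varepsilon=(K\beta)^{1/(2m)},\qquad\varepsilon_3=\dots=\varepsilon_{n-1}=\varepsilon,\qquad\varepsilon_n=\sqrt{5n\mu}.$$
Since $\beta\ge\kappa^{-m}$, we have $\varepsilon_n\le\varepsilon$. By decreasing $c_m$ we can make $\varepsilon\le1/2$ as small as needed and ensure $\beta L\le1/16$.

Write $[k]=1$ for odd $k$ and $[k]=2$ for even $k$. Define $f(\theta)=\frac12\|A\theta\|^2$, where $A$ has columns
$$v_k=e_{[k]}+\varepsilon_k\big(e_{[k+1]}+e_k\big)\quad(3\le k\le n),\qquad v_k=e_k\quad\text{otherwise}.\tag{6}$$
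The leading $n\times n$ block of $A$ has squared Frobenius norm at most $2n$, so $H\preceq LI$.

If $\theta$ is supported on $\{1,\dots,k\}$ with $3\le k\le n$, then $x=A\theta$ satisfies $\theta^{(j)}=x^{(j)}/\varepsilon_j$ for $3\le j\le k$. It also satisfies $(\theta^{(i)})^2\le2(x^{(i)})^2+2n\sum_{j\ge3}(\theta^{(j)})^2$ for $i=1,2$. Hence
$$\|A\theta\|^2\ge\frac{\varepsilon_k^2}{5n}\|\theta\|^2.\tag{7}$$
In particular $H\succeq\mu I$. Moreover, $\mathcal H=\prod_{k=3}^n(2+\varepsilon_k^{-2})$ has order $\kappa/\beta$.

**Weights.** Let $w=1/(4n)$. At time $t$, the timetable specifies an active set $S_t\subset\{1,\dots,n\}$ and a target bias $b_t\ge0$. For $k<p$, put
$$d_t^{(k)}=\beta+w\mathbb 1_{\{k\in S_t\}}-\mathbb 1_{\{k=1\}}\,\rho_t\operatorname{sign}(\partial_1f(\theta_t)),\qquad\rho_t=\frac{b_t}{\mathbb E|\partial_1f(\theta_t)|},\tag{8}$$
with $\rho_t=0$ when $b_t=0$. Coordinate $p$ receives the remaining mass.

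The numbers $\rho_t$ are deterministic and are defined recursively in $t$. They vanish unless $S_t=\{1\}$, and Lemma 1 shows that $\rho_t\le w$. Since $p\beta\le1/2$, the policy has floor $\beta$.

**Timetable.** The *duration* of a block of steps is the sum of its learning rates. Let $\Gamma_k=\varepsilon^{-(k-2)}$. The constants $u_k\ge1$ are fixed in Appendix A.

> **Relax**$(S,u)$. Use $S_t=S$ and $b_t=0$ for the fewest steps whose duration is at least $u$.
>
> **Pulse**$_2(b)$
> 1. Run Relax$(\{1\},1)$. *(gather noise)*
> 2. Repeat line 1 with $b_t=b$. *(rectify it)*
>
> **Cycle**$_k(b)$, for $3\le k\le n$
> 1. Run Pulse$_{k-1}(b)$.
> 2. Run Relax$(\{k\},1)$. *(store the pulse in coordinate $k$)*
> 3. Run Relax$(\{1,\dots,k-1\},\,u_k\Gamma_{k-1}^2)$. *(reset the lower coordinates)*
>
> **Pulse**$_k(b)$, for $3\le k<n$
> 1. Run Cycle$_k(b)$ a total of $\lceil\varepsilon^{-2}\rceil$ times.
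> 2. Run Relax$(\{[k],k\},\,60n^2\varepsilon^{-2})$. *(release one larger pulse)*
>
> **RATCHET**
> 1. Sample uniformly as long as $\gamma_{t+1}>1/L$.
> 2. For $i=0,1,\dots$, run Cycle$_n\big(w^2\sigma\sqrt{\gamma_{t_{i+1}}}/6\big)$, from time $t_i$ to time $t_{i+1}$.

The times $t_i$ do not depend on the biases, so the last line is well defined. The duration of Relax$(S,u)$ lies in $[u,u+1]$.

Each level collects about $\varepsilon^{-2}$ pulses and releases one that is about $\varepsilon^{-1}$ times larger. Successive levels release their pulses alternately along $e_1$ and $e_2$, so each level costs only one new coordinate. The floor becomes significant after a duration of order $1/\beta$. This allows the lower levels a total gain of order $\beta^{-1/2}$, and the last level adds a factor of order $\sqrt\kappa$.

## Appendix A. Technical Proofs

### A.1 Proof of Proposition 1

Let $q_k=H^{1/2}e_k$, $M_t=\sum_kd_t^{(k)}q_kq_k^\top$ and $\Sigma_t=H^{1/2}\mathbb E[\theta_t\theta_t^\top]H^{1/2}$. Then $\Sigma_{t+1}=\mathcal T_t(\Sigma_t)+\gamma_{t+1}^2\sigma^2M_t$, where
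$$\mathcal T_t(\Sigma)=\sum_kd_t^{(k)}(I-\gamma_{t+1}q_kq_k^\top)\,\Sigma\,(I-\gamma_{t+1}q_kq_k^\top).$$
The map $\mathcal T_t$ preserves positive semidefinite matrices. For large $t$, it multiplies their trace by at most $1-\mu\beta\gamma_{t+1}$, as in (3). Splitting a symmetric matrix into positive and negative parts gives the same contraction in trace norm.

We have $\mathcal T_t(I)=I-2\gamma_{t+1}M_t+O(\gamma_t^2)$ and $\gamma_t-\gamma_{t+1}=o(\gamma_t^2)$. Hence $\Delta_t=\Sigma_t-\gamma_t\sigma^2I/2$ satisfies $\Delta_{t+1}=\mathcal T_t(\Delta_t)+o(\gamma_t^2)$. Lemma 5 gives $\Delta_t=o(\gamma_t)$, and $\delta_t=\operatorname{tr}\Sigma_t/2$. ∎

### A.2 From noise to bias

Let $X_t\in\mathbb R^n$ consist of the first $n$ coordinates of $A\theta_t$. Then $\partial_kf(\theta_t)=\langle v_k,X_t\rangle$ for $k\le n$, and in particular $\partial_1f(\theta_t)=X_t^{(1)}$. Steps along coordinates $k>n$ leave $X_t$ unchanged. Put
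$$M_t=w\sum_{k\in S_t}v_kv_k^\top,\qquad B=\sum_{k\le n}v_kv_k^\top.$$
Under (8),
$$\mathbb E[X_{t+1}\mid\mathcal F_t]=\big(I-\gamma_{t+1}(M_t+\beta B)\big)X_t+\gamma_{t+1}\rho_t|X_t^{(1)}|\,e_1.$$
The mean $x_t=\mathbb EX_t$ therefore obeys the exact linear recursion
$$x_{t+1}=\big(I-\gamma_{t+1}(M_t+\beta B)\big)x_t+\gamma_{t+1}b_te_1.\tag{9}$$
The matrix in (9) has norm at most one, and so does $I-\gamma_{t+1}M_t$.

**Lemma 1 (Admissible bias).** Suppose that line 1 of Pulse$_2(b)$ runs from time $r_0$ to time $r_1$, and that $0\le b\le w^2\sigma\sqrt{\gamma_{r_1}}/6$. Then $\rho_t\le w$ throughout line 2, whatever the integrable law of $X_{r_0}$.

*Proof.* Both lines use the same matrix $M=we_1e_1^\top+\beta B$, of norm at most $1/8$. Their total duration is at most $4$. The contractions $P_{s,t}=\prod_{s<j\le t}(I-\gamma_jM)$ thus satisfy $\|P_{s,t}-I\|\le1/2$.

Fix a time $t$ in line 2, and assume the claim at all earlier times. Let $\mathcal G$ be generated by the variables $\xi_s^{(1)}$ with $r_0<s\le r_1$. During line 1 the weights are deterministic, so the selected coordinates are independent of the noise and of $\mathcal F_{r_0}$. During line 2, $\mathcal G$ belongs to the past. Therefore, for some constant $z$,
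$$\mathbb E[X_t^{(1)}\mid\mathcal G]=z-(w+\beta)\sum_{r_0<s\le r_1}\gamma_s\langle e_1,P_{s,t}e_1\rangle\,\xi_s^{(1)}+R,$$
where
$$R=\sum_{r_1\le s<t}\gamma_{s+1}\langle e_1,P_{s+1,t}e_1\rangle\,\rho_s\,\mathbb E\big[|X_s^{(1)}|\mid\mathcal G\big].$$

The definition of $\rho_s$ gives $\mathbb E|R|\le2b$. The first sum, with its prefactor, is a centered Gaussian variable of variance at least $w^2\sigma^2\gamma_{r_1}/4$. Adding a constant to a centered Gaussian variable does not decrease its mean absolute value. With $G=w\sigma\sqrt{\gamma_{r_1}}/3$, we have $b\le wG/2$, and so
$$\mathbb E|X_t^{(1)}|\ge G-2b\ge G/2.$$
Hence $\rho_t\le2b/G\le w$. ∎

The rates are non-increasing, so Lemma 1 applies to every call made by RATCHET. The rest of the analysis concerns (9) alone.

### A.3 Deterministic results for the mean recursion

Call (9) with $\beta B$ removed the *free recursion*. Let $E_k=\operatorname{Span}(e_1,\dots,e_k)=\operatorname{Span}(v_1,\dots,v_k)$. In this subsection, constants depend only on $m$ and on the $u_j$ already chosen. They do not depend on $K$, $\varepsilon$, $\varepsilon_n$, the rates, the bias or the starting time. All statements are for sufficiently small $\varepsilon$.

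For $2\le k<n$, consider the following property.

**Property $(P_k)$.** Pulse$_k(b)$ has duration at most $C\Gamma_k^2$. Its free trajectory started at $0$ stays in $E_k$, with norm at most $Cb\Gamma_k$. Its endpoint $U$ satisfies $U^{([k+1])}\ge cb\Gamma_k$.

**Lemma 2 (One cycle).** Let $3\le k\le n$ and assume $(P_{k-1})$. One can choose $0<c_0\le1\le C_0$ and $u_k$ so that the following holds.

Cycle$_k(b)$ has duration between $\Gamma_{k-1}^2$ and $C\Gamma_{k-1}^2$. Write points of $E_k$ as $y-se_k$ with $y\in E_{k-1}$. Start the cycle at $(y,s)$, and set
$$a=b\Gamma_{k-1},\qquad N=\|y\|+\varepsilon_k|s|.$$
Under the free recursion, the intermediate points $(y_t,s_t)$ and the endpoint $(y',s')$ satisfy
$$\|y_t\|\le C_0(N+a),\qquad|s_t-s|\le C_0\varepsilon_k(N+a),\tag{10}$$
$$\|y'\|\le\frac{c_0}{8C_0}(N+a),\qquad s'\ge s+\varepsilon_k(c_0a-C_0N).\tag{11}$$
If $k=n$ and $K$ is large enough, the same bounds hold under (9).

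*Proof.* **Free recursion.** During line 1, $s$ is constant. By linearity, $y_t$ is the trajectory described in $(P_{k-1})$ plus a vector of norm at most $\|y\|$. At the end of line 1, the number $q=\langle v_k,x_t\rangle$ therefore satisfies $|q-\langle v_k,U\rangle|\le2N$. By (6) and $(P_{k-1})$,
$$\tfrac12ca\le(c-C\varepsilon_k)a\le\langle v_k,U\rangle\le2Ca.$$

Line 2 adds $-\omega qv_k$ to the current point, where
$$\omega=\|v_k\|^{-2}\Big(1-\prod_j(1-\gamma_jw\|v_k\|^2)\Big)$$
and the product runs over the steps made so far. We have $0\le\omega\le1$, and $\omega\ge w/2$ at the end of the line. Thus $s$ changes by $\varepsilon_k\omega q$, and $y_t$ moves by at most $2|q|$.

Line 3 leaves $s$ fixed and does not increase $\|y_t\|$. By (7), it multiplies $\|y_t\|$ by at most $\exp(-u_k/(20n^2))$. For $k=3$, this holds because $M_t=wI$ on $E_2$.

This proves (10) and the second bound in (11), with constants independent of $u_k$. Choose $c_0,C_0$ so that these three bounds hold with $2c_0$ and $C_0/2$ in their place. Then choose $u_k$ so that $\|y'\|\le c_0(N+a)/(16C_0)$. The duration bounds follow from $(P_{k-1})$ and $u_k\ge1$.

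**Effect of the floor.** Let $k=n$. Let $x_t$ solve (9), and let $\hat x_t$ be the free trajectory with the same starting point. Since $\Gamma_{n-1}^2=1/(K\beta)$, the product $\nu$ of $\beta$ and the duration of the cycle is at most $C/K$. Take $K$ large enough that $\nu\le1$.

We have $Be_n=\varepsilon_nv_n$, so (10) gives $\|B\hat x_t\|\le C(N+a)$. Moreover,
$$x_{t+1}-\hat x_{t+1}=\big(I-\gamma_{t+1}(M_t+\beta B)\big)(x_t-\hat x_t)-\gamma_{t+1}\beta B\hat x_t.$$
It follows that $\|x_t-\hat x_t\|\le C\nu(N+a)$. In particular, $|\langle v_n,x_t\rangle|\le C(N+a)$.

The error in the last coordinate is smaller by a factor $\varepsilon_n$. Only $v_n$ has a component along $e_n$, so summing over the elapsed steps of the cycle gives
$$s_t-\hat s_t=\varepsilon_n\sum_j\gamma_{j+1}\Big(w\mathbb 1_{\{n\in S_j\}}\langle v_n,x_j-\hat x_j\rangle+\beta\langle v_n,x_j\rangle\Big).$$
Coordinate $n$ is active for a duration of at most $2$. Hence $|s_t-\hat s_t|\le C\nu\varepsilon_n(N+a)$. For $K$ large, both errors fit within the margins left in the first part. ∎

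Bounds (11) combine into one scalar inequality. Define
$$\Phi=s-4C_0\varepsilon_k\|y\|.$$
If $\Phi\ge0$, then $s\ge0$, and (11) gives $\Phi'\ge s-2C_0\varepsilon_kN+c_0\varepsilon_ka/2$. When $2C_0\varepsilon_k^2\le1/2$, this implies
$$\Phi'\ge(1-2C_0\varepsilon_k^2)\,\Phi+\tfrac12c_0\varepsilon_ka.\tag{12}$$

**Lemma 3 (Amplification).** Property $(P_k)$ holds for $2\le k<n$.

*Proof.* For $k=2$, the duration is at most $4$. The trajectory lies on the first axis, stays in $[0,2b]$, and ends at a value of at least $b/2$.

Assume $(P_{k-1})$ and choose $u_k$ by Lemma 2. The duration of Pulse$_k$ is then at most $C\varepsilon^{-2}\Gamma_{k-1}^2=C\Gamma_k^2$. Start it at $0$, and let $a=b\Gamma_{k-1}$. Applying (12) to the $\lceil\varepsilon^{-2}\rceil$ cycles gives
$$s\ge\Phi\ge ca/\varepsilon$$
at the end of line 1.

For the upper bound, let $Q=\max\{\|y\|,\varepsilon|s|+a\}$, so that $N+a\le2Q$. By (10) and (11), one cycle gives $Q'\le(1+2C_0\varepsilon^2)Q$. Initially $Q=a$, so $Q\le Ca$ at all cycle endpoints. By (10), we have $\|y_t\|\le Ca$ and $|s_t|\le Ca/\varepsilon$ throughout line 1. Line 2 does not increase the norm.

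Line 2 fixes the orthogonal complement of the plane $\operatorname{Span}(e_{[k]},\,e_{[k+1]}+e_k)$. By (7), it contracts this plane by a factor of at most $e^{-3}<1/8$. The component of $-se_k$ orthogonal to the plane is $s(e_{[k+1]}-e_k)/2$. Therefore, for small $\varepsilon$,
$$U^{([k+1])}\ge\frac s2-\frac s8-\|y\|\ge\frac{c'a}\varepsilon=c'b\Gamma_k.\qquad∎$$

### A.4 Proof of Theorem 1

Choose $u_3,\dots,u_n$ successively, then $K$ as in Lemma 2, and then the upper bound on $\beta$ that makes $\varepsilon$ small enough. All these choices depend only on $m$. From now on, constants may depend on $K$.

The mean remains zero during the initial uniform phase. Let $\Phi_i$ be the value of $\Phi$ at time $t_i$, for $k=n$. Then $\Phi_0=0$, and (12) applies to cycle $i$ with
$$a_i=\frac{w^2\sigma}6\sqrt{\frac{\gamma_{t_{i+1}}}{K\beta}}.$$
The sequence $(a_i)$ is non-increasing.

Let $J=\lceil\varepsilon_n^{-2}\rceil$ and $t_i\le t<t_{i+1}$. Each cycle has duration at most $C/\beta$, and $J\le C/\mu$. If $c_m$ is small, the condition $\mu\beta\tau_t\ge1/c_m$ thus forces $i\ge2J$.

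Put $a^*=a_{i-J-1}$. Iterate (12), keeping only the contributions of cycles $i-2J,\dots,i-J-1$:
$$\Phi_i\ge(1-2C_0\varepsilon_n^2)^{2J}\cdot\tfrac12Jc_0\varepsilon_na^*\ge ca^*/\varepsilon_n.$$
Within the current cycle, (10) gives $s_t\ge\Phi_i/2-C_0\varepsilon_na_i$. Since $a_i\le a^*$ and $\varepsilon_n$ is small,
$$s_t\ge c\,\sigma\sqrt{\frac{\gamma_{t_{i-J}}}{\mu\beta}}.\tag{13}$$

By monotonicity, $\gamma_{t_{i-J}}\ge\gamma_t$. The $J$ cycles between $t_{i-J}$ and $t_i$ contain at most $t$ steps and have total duration at least $J/(K\beta)$. Hence we also have $\gamma_{t_{i-J}}\ge c/(\mu\beta t)$.

Finally, Jensen's inequality gives $\delta_t\ge f(\mathbb E\theta_t)\ge s_t^2/2$. Since $L=2n$, this proves (5). Remark 1 follows because $s_t=-\varepsilon_n\mathbb E\theta_t^{(n)}$ is linear in $\mathbb E\theta_t$ and the right side of (5) is non-increasing in $t$. ∎

### A.5 Proof of Theorem 2

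Let $W=\log(\kappa/\beta)/(\mu\beta)$. For large $T$, let $r$ be the largest index with $\sum_{r<t\le T}\gamma_t\ge W$. As $T\to\infty$, we have $\gamma_r/\gamma_T\to1$. We may assume $L\gamma_r\le1/2$.

**Decomposition.** For $r\le t\le T$, write $\theta_t=\tilde\theta_t+z_t+u_t$, with $\tilde\theta_r=\theta_r$ and $z_r=u_r=0$. When $\zeta_{t+1}=k$, only the $k$-th coordinates change:
$$\begin{aligned}
\tilde\theta_{t+1}^{(k)}&=\tilde\theta_t^{(k)}-\gamma_{t+1}(H\tilde\theta_t)^{(k)},\\
z_{t+1}^{(k)}&=(1-\gamma_{t+1}H_{kk})z_t^{(k)}-\gamma_{t+1}\xi_{t+1}^{(k)},\\
u_{t+1}^{(k)}&=u_t^{(k)}-\gamma_{t+1}\Big((Hu_t)^{(k)}+\sum_{l\ne k}H_{kl}z_t^{(l)}\Big).
\end{aligned}$$
The first sequence is adapted and obeys (3) without noise. By (4),
$$\mathbb Ef(\tilde\theta_T)\le e^{-\mu\beta W}\delta_r\le(\tfrac12+o(1))\gamma_T\sigma^2.$$

**Noise term.** Let $F_t=\exp\big(H_{kk}(z_t^{(k)})^2/(2\gamma_r\sigma^2)\big)$ and $\lambda=\gamma_{t+1}H_{kk}\le1/2$. A Gaussian integral gives
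$$\mathbb E[F_{t+1}\mid\mathcal F_t,\zeta_{t+1}=k]\le(1-\lambda)^{-1/2}F_t^{1-\lambda}\le e^\lambda F_t^{1-\lambda}\le F_t+e\lambda.$$
If another coordinate is selected, $F_t$ does not change. Hence $F_t+eL\sum_{t<s\le T}\gamma_s$ is a nonnegative supermartingale, with initial value at most $R=1+e(LW+1)$.

The maximal inequality gives $\mathbb P(\max_tF_t\ge v)\le R/v$, so $\mathbb E\log\max_tF_t\le1+\log R$. For $\Omega=\sum_k\max_t\sqrt{H_{kk}}\,|z_t^{(k)}|$, we obtain
$$\mathbb E\,\Omega^2\le2p^2\gamma_r\sigma^2(1+\log R),\qquad2f(z_T)\le\Omega^2.$$

**Amplified term.** Let $a_k=H^{1/2}e_k/\sqrt{H_{kk}}$ and $Y_t=H^{1/2}u_t$. The unit vectors $a_k$ have Gram determinant $1/\mathcal H$. Since $|H_{kl}|\le\sqrt{H_{kk}H_{ll}}$, a step along $k$ reads
$$Y_{t+1}=Y_t-\gamma_{t+1}H_{kk}\big(\langle a_k,Y_t\rangle-\omega_t\big)a_k,\qquad|\omega_t|\le\Omega.$$
Lemma 4, applied to each sample path after rescaling, gives $2f(u_T)\le5^{p-1}\mathcal H\,\Omega^2$.

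The theorem follows from $f(\theta_T)\le3\big(f(\tilde\theta_T)+f(z_T)+f(u_T)\big)$ and $1+\log R\le C\log(\kappa/\beta)$. The latter holds because $\kappa/\beta\ge2$. ∎

### A.6 Proof of Theorem 3

Let
$$V_t=f(\theta_t)-\tfrac12\partial_{\zeta_{t+1}}f(\theta_t)^2=\min_{u\in\mathbb R}f(\theta_t+ue_{\zeta_{t+1}})\ge0.$$
Identity (2) becomes
$$\delta_{t+1}=(1-\gamma_{t+1})^2\delta_t+(2\gamma_{t+1}-\gamma_{t+1}^2)\,\mathbb EV_t+\tfrac12\gamma_{t+1}^2\sigma^2.\tag{14}$$

*Part (a).* For large $t$, drop the middle term and apply Lemma 5.

*Part (b).* By (14) and Lemma 5, it suffices to prove $\mathbb EV_t=o(\gamma_t)$. Put
$$\phi_t=\|\nabla f(\theta_t)\|_\infty,\qquad\psi_{t+1}=|\partial_{\zeta_{t+1}}f(\theta_{t+1})|\le\phi_{t+1}.$$
The step stays on the selected line, so
$$f(\theta_{t+1})=V_t+\tfrac12\psi_{t+1}^2=V_{t+1}+\tfrac12\phi_{t+1}^2.$$
Thus $V_{t+1}\le V_t$ for every value of the noise.

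Let $\chi=\sqrt{2\mu/p}$. Since $\|\nabla f\|_\infty^2\ge\chi^2f$, both $\phi_t$ and $\phi_{t+1}$ are at least $\chi\sqrt{V_t}$. Consequently,
$$2\sqrt{V_t}\big(\sqrt{V_t}-\sqrt{V_{t+1}}\big)\ge V_t-V_{t+1}\ge\tfrac12\chi\sqrt{V_t}\,(\phi_{t+1}-\psi_{t+1}).$$
Define $\Psi_t=V_t(\phi_t+4\sqrt{V_t}/\chi)$. The last inequality and the monotonicity of $V_t$ give
$$\Psi_{t+1}\le V_t\big(\psi_{t+1}+4\sqrt{V_t}/\chi\big).\tag{15}$$

Given $\mathcal F_t$, the variable $\psi_{t+1}$ has the law of $|(1-\gamma_{t+1})\phi_t+\gamma_{t+1}Z|$, with $Z\sim\mathcal N(0,\sigma^2)$. For $x>0$ and real $z$, we have $|x+z|\le x+z+2|z|^3/x^2$. If $\gamma_{t+1}\le1/2$, then (15) yields
$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t-\gamma_{t+1}V_t\phi_t+8\chi^{-2}\gamma_{t+1}^3\,\mathbb E|Z|^3.$$
This also holds when $V_t=0$, since then $\Psi_{t+1}=0$.

We have $V_t\phi_t\ge\Psi_t/(1+4\chi^{-2})$, so Lemma 5 gives $\mathbb E\Psi_t=O(\gamma_t^2)$. By Jensen's inequality,
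$$\mathbb EV_t\le\big(\mathbb EV_t^{3/2}\big)^{2/3}=O(\gamma_t^{4/3}).$$
This proves (b). The squared distance from $\theta_t$ to the axis $\mathbb Re_{\zeta_{t+1}}$ is at most $2V_t/\mu$, which gives Remark 4. ∎

## Appendix B. Auxiliary Results

**Lemma 4 (Perturbed projections).** Let $a_1,\dots,a_p$ be a basis of unit vectors of $\mathbb R^p$, with Gram matrix $G$. Starting from $0$, apply any sequence of maps
$$x\mapsto x-\lambda(\langle a_k,x\rangle-\omega)a_k,\qquad0\le\lambda\le1,\quad|\omega|\le1.$$
Every point reached satisfies $\|x\|^2\le5^{p-1}/\det G$.

*Proof.* For a nonempty index set $S$, let $P_S$ be the orthogonal projection onto $\operatorname{Span}(a_k:k\in S)$, and let $\Lambda_S=5^{|S|-1}/\det G_{SS}\ge1$. For $k\notin S$, we have
$$\Lambda_{S\cup\{k\}}=5\Lambda_S/\pi,\qquad\text{where }\pi=\|P_S^\perp a_k\|^2\le1.$$
Let $\Lambda=5^{p-1}/\det G$, and define the convex set
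$$\mathcal K=\big\{x:\ \|x\|^2\le\Lambda\ \text{ and }\ \|P_S^\perp x\|^2\le\Lambda-\Lambda_S\text{ for all }S\ne\emptyset\big\}.$$
It contains $0$. By convexity, it suffices to show that $\mathcal K$ is invariant under the maps with $\lambda=1$.

Let $x'$ be the image of $x\in\mathcal K$, so that $\langle a_k,x'\rangle=\omega$. The constraints with $k\in S$ are unchanged, and $\|x'\|^2=\|P_{\{k\}}^\perp x\|^2+\omega^2\le\Lambda$.

Suppose that $k\notin S$. If $\|P_Sx'\|^2\ge\Lambda_S$, the constraint for $S$ follows from $\|x'\|^2\le\Lambda$. Otherwise $|\langle a_k,P_S^\perp x'\rangle|\le1+\sqrt{\Lambda_S}\le2\sqrt{\Lambda_S}$, and
$$\|P_S^\perp x'\|^2=\|P_{S\cup\{k\}}^\perp x'\|^2+\frac{\langle a_k,P_S^\perp x'\rangle^2}\pi\le\Lambda-\frac{5\Lambda_S}\pi+\frac{4\Lambda_S}\pi\le\Lambda-\Lambda_S.\qquad∎$$

**Lemma 5 (Chung, 1954).** Let the rates be polynomial, and let $a,q>0$ and $b\ge0$. If $x_t\ge0$ and
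$$x_{t+1}\le\big(1-(a+o(1))\gamma_{t+1}\big)x_t+(b+o(1))\gamma_{t+1}^{q+1},$$
then $\limsup_tx_t/\gamma_t^q\le b/a$. If the reverse inequality holds, then $\liminf_tx_t/\gamma_t^q\ge b/a$.
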